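# A Label Barrier for Convex Graph Regularization in Partially Labeled Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many clustering methods extend a few known labels by minimizing a convex penalty of the signal differences across edges. Examples are total variation minimization, the network Lasso, $p$-Laplacian learning and Poisson learning. We ask what the best such penalty can achieve in a stochastic block model with two clusters of $n$ nodes, at least logarithmic degree $d$, and $S$ labels per cluster. If $p_{\rm in}/p_{\rm out}\le c\log(n/S)/\log^2 d$, the accuracy tends to $1/2$ for every convex penalty satisfying a polynomial growth condition, every convex loss and every threshold. In particular, at logarithmic degree and fixed $p_{\rm in}/p_{\rm out}$, these methods do no better than guessing with $n^{0.99}$ labels. This holds even where the clusters can be recovered exactly without labels. We also show that the condition is tight up to the constant $c$.

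## I. Introduction

Networked data often come with known cluster assignments for a few data points. A common way to extend them is to find a graph signal that fits the labels and varies little across edges. Measuring variation by absolute differences gives minimum cuts, or total variation (TV) minimization [1]–[3]. Squared differences give Laplace learning [4].

Laplace learning degenerates on geometric graphs when labels are scarce [5]. This has motivated a search for better convex objectives, including higher powers of the differences [6], [7] and the linear loss of Poisson learning [8]. We ask whether that search can succeed in the partially labeled stochastic block model (PLSBM).

The graph itself contains enough information. Suppose the clusters have $n$ nodes each, with $p_{\rm in}=\alpha\log n/n$ and $p_{\rm out}=\beta\log n/n$. If $\sqrt\alpha-\sqrt\beta>1$, the partition can be recovered exactly in polynomial time [9], [10], and one label names its parts. Message passing methods derived from belief propagation also work with a vanishing fraction of labels [11].

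Less is known about regularization. Label spreading recovers almost all assignments from a constant fraction of labels [12]. A nonconvex relaxation does so from a fraction much larger than $d^{-1/3}$, where $d$ is the degree [13]. For PageRank scores, [14] and [15] study when the mean-field approximation holds. Its failure for few labels does not by itself imply that clustering fails.

Our starting point is [1]. That paper proposes TV minimization for the PLSBM, allows a single label per cluster, and gives the sufficient condition $Sp_{\rm in}/p_{\rm out}\gtrsim n^2$ for exact recovery. Like [2], it certifies recovery with network flows. We show that the conservation law for such flows limits a whole class of convex penalties.

Our contributions are as follows.

- **A barrier (Theorem 1).** If $p_{\rm in}/p_{\rm out}\le c\log(n/S)/\log^2d$, then every level set of every minimizer is asymptotically uncorrelated with the clusters. The objective may be non-quadratic, nonsmooth and tuned to the model parameters.
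- **Tightness (Theorem 2 and Corollary 1).** Above a larger constant multiple of the same quantity, the quadratic penalty succeeds, possibly after some labels or edges are discarded.

Thus, at logarithmic degree and fixed $p_{\rm in}/p_{\rm out}\ge2$, the number of labels needed is $n\exp(-\Theta((\log\log n)^2))$. With one label per cluster and a fixed ratio, the degree needed is $\exp(\Theta(\sqrt{\log n}))$.

The intuition is that flow from the labels travels about $r=\log(n/S)/\log d$ steps before it reaches a typical node. Each step shrinks its cluster bias by the factor $\theta=(p_{\rm in}-p_{\rm out})/(p_{\rm in}+p_{\rm out})$. A node with $d$ edges detects the remaining bias only if $\theta^r\gg d^{-1/2}$. The difficulty is to show that a nonlinear method, for which there is no random walk formula, cannot amplify the bias.

The proof uses several known ideas: the $L^1$ comparison argument for monotone equations [16], collision counting in expanders [17], the Littlewood–Offord inequality [18], Marton's coupling [19], and the percolation description of broadcasting on trees [20].

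**Notation.** Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. We write $O_P$ and $o_P$ for orders in probability. The neighbourhood of node $i$ is $\mathcal N(i)$, and $e(X,Y)$ counts the edges between disjoint sets $X,Y$.

## II. Problem Formulation

The empirical graph $G$ has node set $\mathcal V=\mathcal C^{(1)}\cup\mathcal C^{(2)}$, with $n$ nodes in each cluster. Put $\sigma_i=1$ on $\mathcal C^{(1)}$ and $\sigma_i=-1$ on $\mathcal C^{(2)}$. Edges are independent. They have probability $p=p_{\rm in}$ within a cluster and $q=p_{\rm out}\in(0,p]$ between clusters.

The labeled set $\mathcal M$ is fixed before $G$ is drawn and contains $S\ge1$ nodes of each cluster. All parameters may depend on $n$. We write
$$d:=np,\qquad L:=\log(n/S),$$
and assume throughout that $d\ge2\log n$.

If a set $A$ is declared to be $\mathcal C^{(1)}$, the fraction of correct assignments is
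$$\operatorname{acc}(A)=\frac12+\frac1{2n}\sum_{i\in A}\sigma_i .$$

## III. Generalized TV Minimization

We consider methods that output a level set $\{i:x_i>t\}$ of a solution of
$$\min_{x\in\mathbb R^{\mathcal V}}\ \sum_{\{i,j\}\in G}\phi(x_i-x_j)+\sum_{s\in\mathcal M}\ell_{\sigma_s}(x_s).\tag{1}$$
The losses $\ell_{\pm1}:\mathbb R\to\mathbb R\cup\{\infty\}$ are arbitrary proper closed convex functions.

**Definition 1.** Let $\kappa\ge1$ be an integer. A penalty $\phi:\mathbb R\to\mathbb R$ is *$\kappa$-admissible* if it is even and convex, and has a positive derivative $g$ on $(0,\infty)$ with
$$g(\lambda t)\le\lambda^\kappa g(t)\qquad(t>0,\ \lambda\ge1).\tag{2}$$

The class contains $|t|^s$ for $1\le s\le\kappa+1$ and the Huber penalty. It is closed under positive combinations and rescaling of $t$.

The losses can encode the constraints
$$x_s=1\ \text{ on }\mathcal M\cap\mathcal C^{(1)},\qquad x_s=0\ \text{ on }\mathcal M\cap\mathcal C^{(2)}.\tag{3}$$
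They can also be quadratic, as in the network Lasso, or linear, as in Poisson learning. The decision rule of [1] compares two TV minimizers $x^{(1)},x^{(2)}$. It is covered because $\{x^{(1)}>x^{(2)}\}$ is a level set of the minimizer $(x^{(1)}+1-x^{(2)})/2$.

A signal $x$ solves (1) exactly when there is a flow $f_{ij}=-f_{ji}\in\partial\phi(x_i-x_j)$ such that
$$\sum_{j\in\mathcal N(i)}f_{ij}=0\quad(i\notin\mathcal M),\qquad -\sum_{j\in\mathcal N(s)}f_{sj}\in\partial\ell_{\sigma_s}(x_s)\quad(s\in\mathcal M).\tag{4}$$
We call $\sum_jf_{sj}$ the *supply* of $s$. By convexity, a larger value of $x_s$ cannot have a larger supply.

Call (1) *strict* if $g$ extends to an odd increasing homeomorphism of $\mathbb R$ and both losses are strongly convex. On a connected graph, a strict problem has a unique minimizer, and $f_{ij}=g(x_i-x_j)$. The next result reduces our analysis to this case.

**Proposition 1.** *For each $n$ and each $\kappa$-admissible problem, there is a strict $\kappa$-admissible problem with the following property. On every connected graph, if some minimizer of the first has $x_i>x_j$ across an edge, then so does the minimizer of the second.*

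*Proof.* Let $g_0(t)$ be the unique $v$ with $v\in\partial\phi(t-\varepsilon v)$. This Yosida approximation is odd, continuous and nondecreasing.

It also satisfies (2). Suppose $v'=g_0(\lambda t)>\lambda^\kappa v$. Then $0\le\lambda t-\varepsilon v'<\lambda(t-\varepsilon v)$, so $v'\le g(\lambda(t-\varepsilon v))\le\lambda^\kappa v$, a contradiction.

Take the penalty with derivative $g_0(t)+\varepsilon t$, and add $\varepsilon t^2/2$ to both losses. Let $x'$ be the new minimizer. Orient the edges, let $a_e$ and $b_e$ be the differences of $x$ and $x'$, and put $v_e=g_0(b_e)$. Subtract the two systems (4) and take the inner product with $x'-x$. Monotonicity of $\partial\ell_{\pm1}$ and the bound $y(z-y)\le z^2/4$ give
$$\sum_e(v_e-f_e)(b_e-\varepsilon v_e-a_e)\le\frac\varepsilon4\big(\|f\|^2+\|a\|^2+\|x\|^2\big).$$
Every term on the left is nonnegative. If $a_e>0\ge b_e$, the corresponding term is at least $f_ea_e>0$, which is impossible for small $\varepsilon$. There are finitely many graphs and directed edges. Fixing one witness $x$ for each, we can use the same $\varepsilon$ for all. ∎

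**Proposition 2.** *Consider a strict problem.*

*(a) Let $x,y$ be its minimizers on connected graphs $G,H$, and let $Z=\{i:x_i-y_i>\tau\}$. The net flow of $x$ out of $Z$ in $G$ is at most that of $y$ out of $Z$ in $H$.*

*(b) Let $j,j'\notin\mathcal M$, and let $z$ be the minimizer on $G$ under the extra constraint $z_j=z_{j'}$. Then*
$$\max(x-z)-\min(x-z)=|x_j-x_{j'}|.$$

*Proof.* (a) The net outflow equals the total supply in $Z$. It also equals minus the total supply outside $Z$. If $\tau\ge0$, compare supplies on $Z$, where $x>y$. If $\tau<0$, compare them outside $Z$, where $x<y$.

(b) The same argument applies with $y=z$ whenever $Z$ does not separate $j$ from $j'$. But on every edge leaving $Z$, the flow of $x$ strictly exceeds that of $z$. Hence every nonempty proper level set of $x-z$ separates $j$ from $j'$. The extremes of $x-z$ are therefore attained at these two nodes. ∎

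## IV. When Does it Fail?

Our main result is the following barrier. Its proof occupies this section.

**Theorem 1.** *For each $\kappa$ there is a constant $C_\kappa$ with the following property. Suppose that $d\ge2\log n$ and*
$$\log(n/S)\ \ge\ C_\kappa\,\frac{p_{\rm in}}{p_{\rm out}}\,\log^2d.\tag{5}$$
*Then, for any deterministic sequence of $\kappa$-admissible penalties and convex losses,*
$$\sup_{x}\ \sup_{t\in\mathbb R}\ \Big|\operatorname{acc}\big(\{i:x_i>t\}\big)-\frac12\Big|\longrightarrow0\quad\text{in probability},$$
*where $x$ ranges over all minimizers of (1).*

The threshold may be chosen with knowledge of the true clusters. The theorem does not cover the Lipschitz limit $\kappa\to\infty$, penalties on the values of unlabeled nodes, or further processing of $x$ using the graph.

We will show that the ordering of the nodes by $x$ survives small changes of the graph. We then construct a small change that exchanges the two clusters.

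Until the last step, we work with the strict problem from Proposition 1. A constant signal is optimal exactly when its value minimizes both losses. In that case Proposition 1 makes the theorem trivial, so we assume otherwise.

Implicit constants depend only on $\kappa$, and $n$ is large. Put
$$K=2^\kappa,\qquad\omega=\tfrac18\log d,\qquad R=\lfloor L/(10\log 6d)\rfloor .$$
With $C_\kappa\ge1$, condition (5) implies $d=n^{o(1)}$ and $nq\ge2\log^2d$. It also makes $S/n$ smaller than every fixed power of $1/d$.

### A. Typical graphs

Let $j,j'$ be unlabeled nodes of the same cluster, let $z$ be as in Proposition 2(b), and put $v_k=g(z_j-z_k)$. Among the other nodes $k$ adjacent to exactly one of $j,j'$, let $v^*$ be the $\lceil\omega/4\rceil$-th largest $|v_k|$, or zero if there are too few. Call the pair *tied* if
$$v^*>0\quad\text{and}\quad\Big|\sum_{k\in\mathcal N(j)}v_k\Big|\le v^*.$$

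**Definition 2.** A graph is *typical* if it has the following properties.

- **(P1)** It is connected, and all degrees lie in $[d/10,6d]$.
- **(P2)** Every set $B$ with $|B|\le n/d^4$ spans at most $3|B|/2$ edges. Every $B$ with $|B|\ge S/d^2$ satisfies $\sum_{s\in\mathcal M}|\mathcal N(s)\cap B|\le6|B|$.
- **(P3)** If $X\subseteq Y$, $|X|\ge n/d^5$ and $|Y|\le\min(\sqrt d\,|X|,\omega n/d)$, then some node outside $Y\cup\mathcal M$ has exactly one neighbour in $Y$, and that neighbour lies in $X$.
- **(P4)** For disjoint $X,Y$ with $\mathbb E\,e(X,Y)\ge20n$, we have $e(X,Y)\ge\frac12\mathbb E\,e(X,Y)$.
- **(P5)** Every ball of radius $R$ contains at most one cycle and at most $\log n$ labeled nodes.
- **(P6)** At most $n^2\omega^{-1/4}$ pairs are tied.

**Proposition 3.** *The graph $G$ is typical w.h.p.*

*Proof.* (P1) follows from Chernoff bounds and the connectivity threshold. The lower degree bound already holds within each cluster.

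For (P2), take a union bound over sets of size $b$. The two failure probabilities are at most
$$\binom{2n}b\Big(\frac{ebd}{3n}\Big)^{3b/2}\le\Big(\frac5{\sqrt d}\Big)^b,\qquad\binom{2n}b\Big(\frac{2Sd}n\Big)^{3b}\le(48d^5e^{-2L})^b.$$
Both sum over $b$ to $o(1)$.

For (P3), take a cluster containing half of $X$. At least $n/2$ of its nodes lie outside $Y\cup\mathcal M$. Each has the required property independently, with probability at least $\frac12|X|p\,e^{-2\omega}$. The failure probability is thus at most $\exp(-d^{3/4}|X|/4)$. For a given $|X|$, there are only $\exp(O(\sqrt d\,|X|\log d))$ pairs $(X,Y)$.

(P4) fails with probability at most $9^ne^{-20n/8}=o(1)$.

For (P5), explore a ball, stopping if it exceeds $V=2e^{L/10}$ nodes. Under (P1) this never happens. The probability of finding two surplus edges is $O((V^2p)^2)=o(1/n)$. The probability of finding $\log n-1$ or more edges into $\mathcal M$ is at most $(2SVp)^{\log n-1}=o(1/n)$.

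For (P6), condition on the multigraph obtained by identifying $j$ with $j'$. When it is connected, it determines $z$, the $v_k$ and $v^*$. Each node with exactly one edge to the pair attaches to $j$ by an independent fair coin. Erdős's inequality [18] says that if at least $N$ of the numbers $v_k$ have modulus at least $v^*>0$, then a uniformly random subset sum lies in a given interval of length $2v^*$ with probability $O(N^{-1/2})$. So a pair is tied with probability $O(\omega^{-1/2})$, and Markov's inequality gives (P6). ∎

We record a consequence of (P2):
$$\sum_k\big(|\mathcal N(k)\cap B|-1\big)^+\le12|B|\qquad\text{if }|B|\le n/d^5.\tag{6}$$
Indeed, let $Y$ be the set of nodes outside $B$ with at least two neighbours in $B$. Then $|Y|\le3|B|$, since otherwise $B$ together with $3|B|+1$ such nodes would violate (P2). The sum in (6) is at most twice the number of edges spanned by $B\cup Y$.

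### B. The flow reaches many nodes

Subtract a median from $x$, so that $\{x\ge0\}$ and $\{x\le0\}$ each have at least $n$ nodes. Define
$$w_i=g(|x_i|),\qquad W=\sum_iw_i>0,\qquad\bar w=W/n,\qquad B(u)=\{i:w_i>u\}.$$
By (2),
$$|g(x_i-x_j)|\le K\max(w_i,w_j),\qquad |g(x_i-x_j)|\ge w_i/K\ \text{ if }w_i\ge Kw_j.\tag{7}$$

**Proposition 4.** *On a typical graph, $|B(\bar wd^{-\kappa-24})|>\omega n/d$.*

*Proof. Step 1: the largest weights.* Put $u_1=d^{-\kappa-2}\max w$. We show that $|B(u_1)|\ge S/d^2$. By symmetry, assume $\max w=g(h)$ with $h=\max x$. We may also assume that $\{x>h/2\}$ has fewer than $S$ nodes.

Put $\delta=h/(2d)$ and $A_j=\{x>h-j\delta\}$ for $1\le j\le d$. Since $d\ge2\log n$, some $j\le d-1$ has $|A_{j+1}|\le2|A_j|$. By (P1) and (P2), at least $(d/10-6)|A_j|\ge|A_j|$ edges lead from $A_j$ to the complement of $A_{j+1}$. Each carries flow at least $g(\delta)$, and no flow enters $A_j$. Hence some labeled $s\in A_j$ has supply at least $g(\delta)\ge(2d)^{-\kappa}\max w$.

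Every node $s'$ with the same label has either $x_{s'}\ge x_s$ or supply at least $g(\delta)$. In both cases, (2) and (7) show that $s'$ or one of its neighbours lies in $B(u_1)$. Thus $|B(u_1)|\ge S/(6d+1)$.

*Step 2: flow cannot cancel within a small set.* Put $u_0=\bar wd^{-\kappa-4}\le u_1$. We show that $|B(u_0)|>n/d^5$. Suppose not.

Fix $u=g(\tau)\in[u_0,u_1]$. Put $\tilde w_i=\min(w_i,u)$ and
$$I(u)=\sum_i\tilde w_i=\int_0^u|B(v)|\,dv.$$
Let $P_k$ and $Q_k$ be the sums of $\tilde w_i$ over the neighbours of $k$ with $x_i>0$ and $x_i<0$, respectively. Define
$$\Gamma_k=\begin{cases}P_k+Q_k-\max_{i\in\mathcal N(k)}\tilde w_i,&k\notin\mathcal M,\\ P_k+Q_k,&k\in\mathcal M.\end{cases}$$
Write $\Gamma_k$ as an integral over the sets $B(v)$, $v<u$. Use (6), (P2) and Step 1 for $v\ge u_0$, and the degree bound for $v<u_0$. This gives
$$\Gamma:=\sum_k\Gamma_k\le18I(u)+12ndu_0.\tag{8}$$

Let $B^\pm=\{\pm x>\tau\}$. Let $U$ consist of the unlabeled nodes with $0<x_k\le\tau/2$ and no neighbour in $B^-$. Put $U'=\{x\le\tau/2\}\setminus U$. We claim that
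$$P_k\le\Gamma_k\ \text{ on }U',\qquad Q_k\le\Gamma_k\ \text{ on }U.\tag{9}$$
Note that always $\Gamma_k\ge\min(P_k,Q_k)$.

- Let $k\in U'$. The claim is immediate if $k$ is labeled or has a neighbour in $B^-$. Otherwise $x_k\le0$, and (4) gives $\sum_{i\in\mathcal N(k)}g(x_i)\le0$. No negative neighbour is truncated, so $P_k\le Q_k$.
- Let $k\in U$. The claim is immediate if $k$ has a neighbour in $B^+$. Otherwise (4) gives $Q_k\le P_k$ in the same way.

Flow can leave $U$ only towards $U'\setminus B^-$. By (7) and (9), the total leaving is at most
$$K\Big(\sum_{k\in U'}P_k+\sum_{k\in U}Q_k\Big)\le K\Gamma.$$
Each edge from $B^+$ brings at least $u/K$ into $U$. Conservation therefore yields $e(B^+,U)\le K^2\Gamma/u$.

A node $k\in U'$ has at most $\Gamma_k/u$ neighbours in $B^+$. A node with $x_k>\tau/2$ has at most $1+\Gamma_k/u$, and there are at most $KI(u)/u$ such nodes. Summing the degrees of $B^+$ gives
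$$\frac d{10}|B^+|\le\frac{(K^2+1)\Gamma+KI(u)}u.$$
The same bound holds for $B^-$. With (8), we obtain
$$uI'(u)\le\beta\,\big(I(u)+ndu_0\big)\quad\text{for a.e. }u\in[u_0,u_1],\qquad\beta=O(1/d).$$
Since $u_1/u_0\le nd^2$ and $d\ge2\log n$, integration gives
$$I(u_1)\le(nd^2)^\beta(2n+nd)u_0=O(Wd^{-\kappa-3}).$$
This contradicts $I(u_1)\ge Wu_1/\max w=Wd^{-\kappa-2}$.

*Step 3: the remaining scales.* If $|B(u)|\ge n/d^5$, then
$$|B(u/d^2)|>\min\big(\sqrt d\,|B(u)|,\ \omega n/d\big).$$
Otherwise (P3) applies with $X=B(u)$ and $Y=B(u/d^2)$. By (7), it gives an unlabeled node at which one edge carries at least $u/K$, while all the others together carry at most $6Ku/d$. This violates (4). Ten applications, starting from $u_0$, complete the proof. ∎

### C. The ordering is stable

**Proposition 5.** *There is an integer $a=a(\kappa)$ such that, uniformly over typical graphs and $t\in\mathbb R$,*
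$$\big|\{i:g(2|x_i-t|)\le\bar wd^{-a}\}\big|=o(n).$$

*Proof.* Call a node *$\mu$-active* if at least $\omega/4$ of its edges carry flow of modulus at least $\mu$. We use two facts.

(i) *If a cluster $\mathcal C$ satisfies $p|B(u)\cap\mathcal C|+q|B(u)\setminus\mathcal C|\ge\omega/2$, then all but $O(n/\omega)$ of its nodes are $(u/K)$-active.*

If $w_j\le u/K$, every edge from $j$ to $B(u)$ carries at least $u/K$. If $w_j>u/K$ and $x_j>0$, so does every edge from $j$ to $\{x\le0\}$. The case $x_j<0$ is symmetric. In each of these three cases, apply (P4) to the inactive nodes and the target set. Since $nq\ge\omega/2$, there are fewer than $40n/\omega$ inactive nodes in each case.

(ii) *Fix an integer $c\ge0$, and put $\mu=\bar wd^{-c}$ and $c'=\kappa(c+4)+c+2$. For every $t$, only $o(n)$ $\mu$-active nodes satisfy $g(2|x_j-t|)\le\bar wd^{-c'}$.*

Discard the labeled nodes and all nodes within distance one of $B(d^2\bar w)$. This removes $O(n/d)$ nodes. Let $j,j'$ be two remaining nodes of the stated kind, in the same cluster and at distance at least three. We show that they are tied.

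For $|s-s'|\le\delta$ and $\Lambda\ge2$, condition (2) implies
$$|g(s)-g(s')|=O\big(\Lambda^\kappa g(\delta)+|g(s)|/\Lambda\big),$$
as one sees by separating $|s|\le\Lambda\delta$ from $|s|>\Lambda\delta$. Take $\delta=|x_j-x_{j'}|$, so that $g(\delta)\le\bar wd^{-c'}$, and take $\Lambda=d^{c+4}$. Every edge at $j$ has $|f_{jk}|\le Kd^2\bar w$. Proposition 2(b) then gives
$$|v_k-f_{jk}|=O(\mu/d^2)\qquad(k\in\mathcal N(j)).$$
Hence $v^*\ge\mu/2$, while (4) gives $|\sum_{k\in\mathcal N(j)}v_k|=O(\mu/d)$. The pair is tied. Only $O(nd^2)$ pairs are within distance two, so (P6) proves (ii).

By Proposition 4, fact (i) applies to at least one cluster. Now use (ii) with $c=\kappa+25$ and $t=0$. It shows that $|B(\bar wd^{-c'-1})|\ge n/2$. Fact (i) then applies to both clusters, and a second use of (ii) proves the proposition. ∎

A *top $m$-set* of a signal is a set of $m$ nodes with the largest values, with ties broken arbitrarily. For minimizers $x,y$ on $G,H$, write $f^x_{ij}=g(x_i-x_j)$ and $f^y_{ij}=g(y_i-y_j)$ for all pairs of nodes. Put
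$$\Delta(G,H)=\sum_{e\in G\setminus H}|f^x_e|+\sum_{e\in H\setminus G}\min\big(|f^x_e|,|f^y_e|\big).$$

**Proposition 6.** *Let $G$ be typical and $H$ connected, with $\Delta(G,H)\le W(G)d^{-a}$. Then any top $m$-sets $A$ of $x$ and $A'$ of $y$ differ in $o(n)$ nodes.*

*Proof.* Choose $t$ with $x\ge t$ on $A$ and $x\le t$ off $A$. Choose $t'$ likewise for $y$ and $A'$. Put $Z=\{x-y>t-t'\}$, and orient the pairs that cross it outwards. On these pairs $f^x>f^y$. Proposition 2(a) gives
$$\sum_{e\in G\cap H\text{ leaving }Z}(f^x_e-f^y_e)\le\Delta(G,H).$$

Put $u=\bar wd^{-a}$. Remove from $A\setminus A'$ and $A'\setminus A$ the $o(n)$ nodes with $g(2|x_i-t|)\le u$, and call the remaining sets $X$ and $Y$. Every edge from $X$ to $Y$ leaves $Z$ and has $f^x>u$ and $f^y\le0$. Counting separately the edges inside and outside $H$,
$$u\,e_G(X,Y)\le2\Delta(G,H)\le2nu.$$
By (P4), $q|X||Y|<20n$. Since $nq\to\infty$, one of $X,Y$ has size $o(n)$. The claim follows because $|A\setminus A'|=|A'\setminus A|$. ∎

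We also need to know that large flows occur only near the labels.

**Proposition 7.** *Put $b=2a+3$. There is $k_0=k_0(\kappa)$ such that, on a typical graph, $w_i\le Wd^{-b}$ whenever $\operatorname{dist}(i,\mathcal M)\ge k_0$.*

*Proof.* Let $u_k$ be the largest weight at distance at least $k$ from $\mathcal M$, and put $J=2b+2$. It suffices to show that
$$u_{k+J}\le\max(d^{-1/4}u_k,\ Wd^{-b}),$$
since we can then take $k_0=4bJ$.

Suppose $\operatorname{dist}(i,\mathcal M)\ge k+J$ and $w_i>d^{-1/4}u_k$. By symmetry, assume $x_i>0$. Define the increasing sets
$$T_j=\{v:\operatorname{dist}(v,i)\le j,\ x_v\ge2^{-j}x_i\}.$$
For $j<J$, each $v\in T_j$ is unlabeled. It sends at least $K^{-J}w_i$ to every neighbour outside $T_{j+1}$. It receives at most $u_k<d^{1/4}w_i$ from every other neighbour. By (4), it has at least $3\sqrt d$ neighbours in $T_{j+1}$.

By (P2), $|T_{j+1}|\ge\min(\sqrt d\,|T_j|,n/d^4)$. Thus $|T_J|\ge d^{b+1}$, and $W\ge d^{b+1}K^{-J}w_i\ge d^bw_i$. ∎

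### D. Two couplings

Fix a sequence $m=m(n)$. Let $A$ be the top $m$-set of $x$, with ties broken by index, and put
$$\operatorname{ov}(G)=\frac1n\sum_{i\in A}\sigma_i.$$
Set $\operatorname{ov}(G)=0$ on disconnected graphs.

Let $\mathcal I$ record the status of all pairs touching a node at distance less than $k_0$ from $\mathcal M$. Let $\mathcal V'$ be the set of nodes at distance at least $k_0$. Given $\mathcal I$, the pairs inside $\mathcal V'$ are independent with their original probabilities. Let $M(\mathcal I)$ be a conditional median of $\operatorname{ov}(G)$.

**Proposition 8.** $\operatorname{ov}(G)=M(\mathcal I)+o_P(1)$.

*Proof.* We first derive the Bernoulli case of Marton's coupling [19]. Let $X$ have independent Bernoulli$(p_e)$ coordinates, and let $Y$ have the law of $X$ conditioned on an event $\mathcal A$. Order the coordinates and put $q_e=\mathbb P(Y_e=1\mid Y_{<e})$. With independent uniform variables $U_e$, set $X_e=1\{U_e\le p_e\}$ and $Y_e=1\{U_e\le q_e\}$. Then
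$$\mathbb P(X_e>Y_e\mid X,U_{<e})=X_e(1-q_e/p_e)^+,\qquad\mathbb P(Y_e>X_e\mid Y)=Y_e(1-p_e/q_e)^+.$$
The Bernoulli relative entropy is at least $(p_e-q_e)^2/(2\max(p_e,q_e))$. Jensen's inequality and the chain rule therefore give
$$\mathbb E\sum_e\Big[\mathbb P(X_e>Y_e\mid X)^2+\mathbb P(Y_e>X_e\mid Y)^2\Big]\le2\log\frac1{\mathbb P(\mathcal A)}.\tag{10}$$

Apply this given $\mathcal I$, with $\mathcal A$ the event that the graph is typical and $\operatorname{ov}\le M(\mathcal I)$. W.h.p. over $\mathcal I$, this event has conditional probability at least $1/3$. We obtain coupled graphs $G$ and $H\in\mathcal A$.

On a typical graph, (7) and Proposition 7 give
$$\sum_{e\in G,\ e\subseteq\mathcal V'}f_e^2\le KWd^{-b}\cdot6KdW=O(W^2d^{-2a-2}).$$
By (10), Cauchy–Schwarz and Markov's inequality, w.h.p.
$$\sum_{e\in G\setminus H}|f^x_e|\le\tfrac12W(G)d^{-a},\qquad\sum_{e\in H\setminus G}|f^y_e|\le\tfrac12W(H)d^{-a}.$$
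Apply Proposition 6, taking the graph with the larger $W$ as the first graph. This gives $\operatorname{ov}(G)\le M(\mathcal I)+o_P(1)$. The reverse inequality is symmetric. ∎

*Proof of Theorem 1.* Condition on $\mathcal I$. Inside $\mathcal V'$, write $G=N\cup F$ with independent layers. The layer $N$ contains each pair with probability $q$. The layer $F$ contains each same-cluster pair with probability $h=(p-q)/(1-q)$. Given $G$, its same-cluster edges in $\mathcal V'$ belong to $F$ independently, with probability
$$\eta=h/p\le1-q/(2p).$$
Put $r=\lceil2(k_0+a+4)(p/q)\log d\rceil$. With $C_\kappa=100(k_0+a+4)$, condition (5) ensures that $k_0+r\le R$.

*Exchanging the clusters.* Call the nodes at distance exactly $k_0$ from $\mathcal M$ *roots*. Explore $F$ from the roots to depth $r$. This reveals all pairs touching a node at depth less than $r$. Let $D$ be the set of nodes reached, $\partial D$ the nodes at depth $r$, and $U=\mathcal V'\setminus D$.

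The two clusters may meet $U$ in different numbers of nodes. From the larger part, choose a uniformly random set $Z$ whose size is the difference. Define $\tilde\sigma=-\sigma$ on $U\setminus Z$ and $\tilde\sigma=\sigma$ elsewhere. Some permutation $\pi$ of $U$, depending only on the exploration and $Z$, carries $\tilde\sigma$ to $\sigma$.

Redraw every unrevealed pair of $F$ that touches $\partial D\cup Z$. Give it probability $h$ if its endpoints agree under $\tilde\sigma$, and probability zero otherwise. Keep everything else, and call the resulting graph $\tilde G$.

Within $U\setminus Z$, two nodes agree under $\tilde\sigma$ exactly when they agree under $\sigma$. So all unrevealed pairs of $F$ now follow the model with assignments $\tilde\sigma$. The revealed pairs touching $U$ are non-edges, and the law of $N$ is invariant under $\pi$. Hence $\pi(\tilde G)$ and $G$ have the same conditional law given $\mathcal I$.

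*The cost of the exchange.* Fix a typical $G$ and a node $v$. If $v\in\partial D$, then some path of length $r$ from $v$ to a root lies in $F$. By (P1) and (P5), at most $(6d)^{k_0}\log n$ roots are within distance $r$ of $v$. Each is joined to $v$ by at most two paths of length $r$. Therefore
$$\mathbb P(v\in\partial D\mid G)\le d^{k_0+2}\eta^r\le d^{-a-2}.$$
Moreover,
$$|Z|\le|\mathcal V\setminus U|\le4S(6d)^R\le4ne^{-0.9L}.$$
It follows that $\mathbb P(v\in Z\mid G)\le d^{-a-2}$, and that $\tilde\sigma=-\sigma$ on all but $o(n)$ nodes.

Given $G$, an edge is thus deleted with probability at most $4d^{-a-2}$. A non-edge is added with probability at most $4pd^{-a-2}$. By (7),
$$\mathbb E[\Delta(G,\tilde G)\mid G]\le4Kd^{-a-2}(6dW+2npW)=O(Wd^{-a-1}).$$
Proposition 6 therefore applies w.h.p., and gives
$$\operatorname{ov}(\pi(\tilde G))=-\operatorname{ov}(G)+o_P(1).$$
By Proposition 8, both overlaps equal $M(\mathcal I)+o_P(1)$. Hence $\operatorname{ov}(G)=o_P(1)$. Changing $m$ by one changes the overlap by $1/n$, so a finite grid makes this uniform in $m$.

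*Return to the original problem.* Let $A^*$ be a level set of any of its minimizers. Let $A$ be the top $|A^*|$-set for the strict problem. By Proposition 1, no edge joins $A^*\setminus A$ to $A\setminus A^*$. By (P4), $q|A^*\setminus A|^2<20n$. So $A^*$ and $A$ differ in $o(n)$ nodes, uniformly in $A^*$. ∎

## V. When Does it Succeed?

We now show that the scale in (5) cannot be improved. Put $\bar d=n(p+q)$ and $\theta=(p-q)/(p+q)$.

**Theorem 2.** *Let $p\ge2q$ and fix $\varepsilon>0$. Suppose some integer $r=r(n)\ge1$ satisfies*
$$d^\varepsilon\theta^{-2r}\le S\bar d^{\,r}/n\le d^{1-\varepsilon}.\tag{11}$$
*Let $x$ solve (1) with $\phi(t)=t^2/2$ and the constraints (3). Then w.h.p. a top $n$-set of $x$ has accuracy $1-o(1)$, and so does some level set.*

*Proof.* Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices, and put $\mathbf P=\mathbf D^{-1}\mathbf A$. W.h.p. all degrees, including those within clusters, lie in $[d/10,6d]$.

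For independent edges with probabilities $O(d/n)$ and $d\gtrsim\log n$, we have $\|\mathbf A-\mathbb E\mathbf A\|=O(\sqrt d)$ w.h.p. [21, Thm. 5.2]. So all but two eigenvalues of $\mathbf P$ are $O(d^{-1/2})$. Likewise, the Laplacian of each cluster has spectral gap at least $d/20$.

Let $E=\sum_{\{i,j\}\in G}(x_i-x_j)^2$. Suppose first that $E\le Sd/2000$. Then the squared distance from $x$ to its vector of cluster means is at most $S/100$. The means are within $0.1$ of $1$ and $0$, and at most $S=o(n)$ entries differ from their mean by more than $0.1$. The theorem follows in this case.

Now let $E>Sd/2000$. Since $E\le e(\mathcal C^{(1)},\mathcal C^{(2)})$, we may assume that $n^2q\to\infty$ and that $G$ is connected. The supply vector $y=(\mathbf D-\mathbf A)x$ is supported on $\mathcal M$, and
$$\sum_sy_s=0,\qquad0\le\sigma_sy_s\le6d,\qquad\sum_s\sigma_sy_s=2E.$$

*The second eigenvector.* Let $\lambda$ be the second eigenvalue of $\mathbf P$. The Rayleigh quotient of $\sigma$ gives $1-\lambda\le(1+o(1))(1-\theta)$. With (11), this implies
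$$\lambda\ge\tfrac14,\qquad r(1-\lambda)=O(\log d),\qquad\lambda^r\ge\theta^rd^{-o(1)}\ge d^{-1/2+\varepsilon-o(1)}.\tag{12}$$
Each entry of $(\mathbf A-\theta\mathbf D)\sigma$ has second moment $O(d)$. The degree-weighted mean of $\sigma$ is $O_P((nd)^{-1/2})$. Hence the projection $\psi$ of $\sigma$ onto the $\lambda$-eigenspace satisfies $\|\psi-\sigma\|^2=O_P(n/d)$.

*Moving the supplies outwards.* Put $r_0=\max(r-5,0)$. Lift a simple random walk $X$ from $s$ to the universal covering tree of $G$. Let $T$ be its first time at depth $r_0$, and let $\nu_s$ be the law of $X_T$ on $G$. Put $\nu=\sum_sy_s\nu_s$.

On the tree, each step moves away from any given vertex with probability at least $1-10/d$. Comparison with a biased walk on $\mathbb Z$ shows that return probabilities are at most $11/d$. Since $r\le d$, it also gives $\mathbb E\,64^{T-r_0}=1+O(r/d)$.

From a vertex $v$, the walk thus ever reaches a given neighbour with probability at most $[(1-11/d)\deg v]^{-1}$. Multiplying along a path gives $\nu_s=O(Q_s)$ entrywise. Here $Q_s(v)$ is the probability that the first $r_0$ steps do not backtrack and end at $v$.

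Optional stopping for the martingale $\lambda^{-t}\psi(X_t)$ gives
$$\lambda^{r_0}\psi_s-\langle\nu_s,\psi\rangle=\mathbb E\big[(\lambda^{-(T-r_0)}-1)\psi(X_T)\big].$$
For integers $k\ge0$, we have $(\lambda^{-k}-1)^2=O((1-\lambda)^2(64^k-1))$. By Cauchy–Schwarz and (12), the square of the right side is at most $O(\log d/d)\,(\mathbf P^{r_0}\psi^2)_s$. The last factor has average $O(1)$ over all nodes.

By symmetry, we may regard the labels as chosen uniformly within each cluster after $G$ is drawn. Therefore
$$\sum_{s\in\mathcal M}\big|\langle\nu_s,\psi\rangle-\lambda^{r_0}\sigma_s\big|=O_P\big(S\sqrt{\log d/d}\big).$$
By (12), this is $o_P(S\lambda^{r_0})$. So for a constant $c>0$, w.h.p.
$$\langle\nu,\psi\rangle\ge cSd\lambda^{r_0}.\tag{13}$$

We next show that
$$\|\nu\|^2=O_P\big(Sd^2\bar d^{-r_0}\big).\tag{14}$$
This is immediate if $r_0=0$. Otherwise $d\le n^{1/5}$. Run independent walks for $r_0$ steps from $s,s'\in\mathcal M$, revealing neighbourhoods as they are visited. Stop if a degree exceeds $6d$. Two non-backtracking walks can end at the same node only in the following cases.

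- The exploration closes a cycle or joins distinct starting nodes. This has probability $O(r^2d^2/n)$.
- The trajectories coincide within a tree. At each step, the number $Y$ of new neighbours is a sum of independent Bernoulli variables with mean $\bar d(1-O(rd/n))$. Since $\mathbb E(1+Y)^{-1}\le1/\mathbb EY$, this case has probability $O(\bar d^{-r_0})$.

Thus $\|\sum_{s\in\mathcal M}Q_s\|^2=O_P(S\bar d^{-r_0}+S^2d^4/n)$. By (11), the first term dominates, which proves (14).

*Conclusion.* Let $\gamma$ be the expected occupation measure of the walks before time $T+r-r_0$, summed with weights $y_s$. It is supported within distance $r-1$ of $\mathcal M$. The expected size of that set is at most $4S\bar d^{\,r-1}=o(n)$. Telescoping gives
$$(\mathbf I-\mathbf P)(x-\mathbf D^{-1}\gamma)=\mathbf P^{r-r_0}\mathbf D^{-1}\nu.$$
Expand the right side in eigenvectors of $\mathbf P$. By (13) and (14), for a constant $c'>0$,
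$$x-\mathbf D^{-1}\gamma=\text{const}+\beta\psi+\zeta,\qquad\beta\ge c'S\lambda^r/n,\qquad\|\zeta\|^2=O_P(S\bar d^{-r}).$$
By (11) and (12), $\|\zeta\|^2=o_P(n\beta^2)$. Hence $x_i=\text{const}+\beta(\sigma_i+o(1))$ on all but $o(n)$ nodes. ∎

Condition (11) restricts the fractional part of $L/\log\bar d$. This restriction can be removed by discarding data.

**Corollary 1.** *Let $3\log n\le d\le n^{1/10}$ and*
$$\frac{p_{\rm in}}{p_{\rm out}}\ge\max\Big(2,\ \frac{30\log(n/S)}{\log^2d}\Big).$$
*After discarding some labels, or deleting edges independently at a suitable rate, Laplace learning has accuracy $1-o(1)$ w.h.p.*

*Proof.* Put $\rho=L/\log\bar d$. Increasing $\rho$ by at most $1/2$ places its fractional part in $[1/4,3/4]$.

If $S\ge\bar d$, do this by lowering $S$. Rounding changes $S$ only by a factor $1+o(1)$. If $S<\bar d$, then $\rho\ge9-o(1)$, and we delete edges instead. The new degree $d'$ satisfies $d'/d\ge\bar d^{-1/(2\rho)}$, so $d'\ge\max(2\log n,d^{0.9})$.

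Let $r$ be the ceiling of the new value of $\rho$. Up to constants, the middle term of (11) lies between the $1/4$ and $3/4$ powers of the new degree. Also
$$\theta^{-2r}\le\exp(4.4\,rq/p)=O(d^{0.15}).$$
Theorem 2 therefore applies with $\varepsilon=1/20$. ∎

Both operations preserve (5), so Theorem 1 still applies after them as long as the degree stays at least $2\log n$. For $3\log n\le d\le n^{1/10}$ and $p_{\rm in}\ge2p_{\rm out}$, the best $\kappa$-admissible method therefore passes from guessing to almost exact recovery at
$$\frac{p_{\rm in}}{p_{\rm out}}\asymp\frac{\log(n/S)}{\log^2d}.$$
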